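# Orders of Directions for the Greedy Algorithm on Neighbor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hartvigsen's greedy algorithm maximizes a linear function over a finite neighbor system in $\mathbf Z^n$ (a jump system, for example) by one pass through the $n^2$ improving directions, sorted by slope. We ask which other orders of the directions can be used. For weights with distinct nonzero absolute values, we give two exact characterizations. The orders that never reopen a finished direction are those whose initial segments are signed analogues of interval orders. The orders that always reach the optimum along an $\ell_1$-shortest path are the linear extensions of a shifted staircase. All of the latter move the same distance in each direction, so the algorithm can be run in $2n-1$ rounds of simultaneous searches. We also show that the only lengths giving a valid slope for all weights are the weighted, possibly asymmetric, $\ell_1$-lengths. With any $\ell_p$-length, $p>1$, a jump system in $\mathbf Z^4$ can require a number of passes proportional to its diameter. Finally, when arbitrary integral directions are allowed, we characterize the orders that always find an optimum.

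## § 1. Introduction

This paper studies the role of the initial sort in the greedy algorithm for neighbor systems. These systems were introduced by Hartvigsen [7], [8]; they include matroids, integral polymatroids, delta-matroids, integral bisubmodular polyhedra, and jump systems [2]. His algorithm lists the improving directions and moves as far as it can in each, one after another. We begin with what is known about the choice of the list.

**The slope order.** For an objective $w$, the Greedy Algorithm of [7] sorts the directions $\delta$ by $w\delta/\|\delta\|_1$. Its key feature is that a finished direction never has to be searched again. An example in [7] shows that sorting by $w\delta$ fails. A related property of $\ell_1$-steepest augmentation in linear and integer programming is due to De Loera, Hemmecke, and Lee [4].

**The lexicographic order.** The Altered Greedy Algorithm of [7] sorts by slope after spreading the weights far apart. It is closely related to the jump system algorithms of Ando, Fujishige, and Naitoh [1] and of Shioura and Tanaka [13]. (Shioura [12] later showed that every neighbor system has the neighborhood structure of a jump system.)

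**Shortest paths.** Minamikawa and Shioura [10] showed that steepest descent on constant parity jump systems reaches an optimum along an $\ell_1$-shortest path. Minamikawa [9] showed that the algorithm of [1] lacks this property on general jump systems, and gave a refinement that has it. Both papers allow nonlinear objectives. For a linear objective, their rules amount to the slope order and the lexicographic order, respectively.

Each of these results analyzes a particular rule. Here we determine *all* the orders with either of the two properties above. Call an order *persistent* if a finished direction never becomes available again, and *geodesic* if the algorithm always reaches the optimum along a shortest path. Both must hold for every finite neighbor system and every starting vector. The weights are assumed to have distinct nonzero absolute values.

Our first main result (Theorem 4.2) is that persistence is equivalent to two conditions, each involving at most four directions. One is the transitivity rule of Reiner's signed posets [11]. The other says that, within each orthant, the finished directions form a threshold graph in the sense of Chvátal and Hammer [3]. On the exchange directions $e_i-e_j$, the two conditions combine into Fishburn's axiom for interval orders [5].

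Our second main result (Theorem 5.1) is that the geodesic orders are exactly the linear extensions of the natural dominance order on directions. There are as many of them as there are standard Young tableaux of $n\times n$ shape. Moreover, the distance moved in a given direction is the same for all of them. In particular, the two algorithms of [7] make the same displacements in a different sequence, and their $n^2$ consecutive searches can be replaced by $2n-1$ rounds.

We also consider the weaker requirement that the output be optimal. We settle it for slopes defined by an arbitrary length function (Corollary 4.3), and for orders that must serve all sets of integral directions (Theorem 7.1). For a single order of the $n^2$ standard directions it is strictly weaker than persistence, and we do not characterize it.

Definitions and two lemmas are collected in Section 2, and Section 3 describes the small jump systems that serve as obstructions. Sections 4 and 5 contain the main results. Section 6 examines the cost of repeating a wrong order, and Section 7 treats arbitrary directions.

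## § 2. Definitions

In this section we recall the setting of [7] and introduce the tools used in the proofs.

Let $\mathcal F\subseteq\mathbf Z^n$ be finite and nonempty, and let $\|\cdot\|$ be the $\ell_1$-norm. A vector $s$ is *between* $x$ and $y$ if each $s(i)$ lies in the closed interval with ends $x(i)$ and $y(i)$. Vectors $y,z$ are *similarly signed* if $y(i)z(i)\ge0$ for all $i$. A *direction* is a $\{0,\pm1\}$-vector with one or two nonzero components. The *neighbor* of $x\in\mathcal F$ in direction $\delta$ is the first of $x+\delta,x+2\delta,\dots$ that lies in $\mathcal F$, if there is one.

A *neighbor function* $N$ selects a set $N(\mathcal F,x)$ of neighbors of each $x$. We call $\mathcal F$ an *$N$-neighbor system* if, whenever $x,y\in\mathcal F$ and $x(i)\ne y(i)$, some $s\in N(\mathcal F,x)$ between $x$ and $y$ has $s(i)\neq x(i)$. The function $N^a$ selects all neighbors, and $N_2$ selects those at distance at most 2.

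A *jump system* is a set with the following *2-step property*: if $x,y\in\mathcal F$ and a unit step from $x$ toward $y$ leaves $\mathcal F$, then some second unit step toward $y$ returns to $\mathcal F$. Jump systems are exactly the $N_2$-neighbor systems [7, Proposition 3.7], so they are also $N^a$-neighbor systems.

We use the following result, stated in [7, Theorem 5.1] and proved in [8].

**Theorem 2.1 (Hartvigsen).** *If $x,y$ belong to an $N$-neighbor system $\mathcal F$, then $y-x$ is a nonnegative combination of the vectors $s-x$, where $s\in N(\mathcal F,x)$ is between $x$ and $y$.*

Fix $w\in\mathbf R^n$ such that the numbers $|w(i)|$ are distinct and nonzero. A vector $z$ is *improving* if $wz>0$. No direction has $w\delta=0$, and $n^2$ directions are improving. A direction $\delta$ is *open* at $x$ if $N(\mathcal F,x)$ contains a neighbor in direction $\delta$, and *closed* otherwise. By Theorem 2.1, the maximizer of $w$ over $\mathcal F$ is unique, and it is the only vector at which all improving directions are closed.

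An *order* is a list $\delta_1,\dots,\delta_{n^2}$ of the improving directions. We write $P_t=\{\delta_1,\dots,\delta_t\}$.

**Greedy Algorithm (for a given order):**

**Input:** A finite $N$-neighbor system $\mathcal F$ and a vector $x_0\in\mathcal F$.

**Stage $t$** ($t=1,\dots,n^2$): Starting at $x_{t-1}$, move to the neighbor in direction $\delta_t$ as long as $\delta_t$ is open. Call the result $x_t$.

**Output:** $x_{n^2}$.

If $x_t=x_{t-1}+q\delta_t$, we call $q$ the *step length* of $\delta_t$.

**Definition 2.2.** An order is valid, persistent, or geodesic if the corresponding statement below holds for every $N$ and every input.

- *Valid:* the output is optimal.
- *Persistent:* for each $t$, all directions of $P_t$ are closed at $x_t$.
- *Geodesic:* the output is optimal and $\sum_t\|x_t-x_{t-1}\|=\|x_{n^2}-x_0\|$.

Persistent orders are clearly valid.

It is convenient to view directions as the edges and loops of a graph on $V=\{\pm e_1,\dots,\pm e_n\}$. For $a,b\in V$ with $b\ne-a$, let $[a,b]$ be the direction of $a+b$. Thus $[a,b]=a+b$ if $a\neq b$, and $[a,a]=a$. By convention, $[a,-a]$ belongs to no set of directions.

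For $u:V\to\mathbf R$, define
$$\varphi_u(z)=\sum_{a\in V}u(a)\max\{az,0\}.$$
This function is linear on each orthant, so $\varphi_u([a,b])$ has the sign of $u(a)+u(b)$. Its $i$th coordinate contributes a linear term plus $\frac12(u(e_i)+u(-e_i))|z(i)|$. Hence, if $u(a)+u(-a)<0$ for all $a$, then
$$\varphi_u(y+z)\ge\varphi_u(y)+\varphi_u(z),\ \text{ with equality only if $y,z$ are similarly signed.}\tag{2.1}$$

**Lemma 2.3.** *Let $x$ belong to an $N$-neighbor system $\mathcal F$. If every direction $\delta$ with $\varphi_u(\delta)>0$ is closed at $x$, then $\varphi_u(y-x)\le0$ for all $y\in\mathcal F$.*

*Proof.* The vectors $s-x$ of Theorem 2.1 lie in one orthant, and $\varphi_u$ is nonpositive on each of them. □

We say that $u$ *represents* a set $P$ of directions if $u(a)+u(b)>0$ when $[a,b]\in P$, and $u(a)+u(b)<0$ for all other $a,b\in V$, including $b=-a$. Put $P(a)=\{b:[a,b]\in P\}$. The next lemma is the standard construction for threshold graphs [3], with loops allowed.

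**Lemma 2.4.** *Suppose $V$ is linearly ordered so that $a<b$ implies $P(a)\subseteq P(b)$. Then $P$ is represented by a strictly increasing $u$.*

*Proof.* We use induction on the number of vertices, for arbitrary graphs with loops. Let $a$ be the least vertex and $b$ the greatest. If they are adjacent, then $b$ is adjacent to every vertex, itself included. Represent the rest of the graph and make $u(b)$ sufficiently large. Otherwise $a$ is adjacent to no vertex. Represent the rest and make $u(a)$ sufficiently negative. □

## § 3. Examples of Obstructions

In this section we describe three kinds of jump systems, each with at most five vectors. They are used with the neighbor function $N_2$.

**Three vectors:** Any set of diameter at most 2 has the 2-step property.

**Four vectors:** Let $a,b\in V$ with $a\ne\pm b$. Then $\{0,a,b,2a+b\}$ is a jump system. Only the pair $0,\,2a+b$ is at distance more than 2. Both first steps from $0$ stay in the set, and either first step from $2a+b$ can be followed by the step $-a$.

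**Five vectors:** Let $a,b,c,d\in V$, where repetitions are allowed but no two are opposite. Then
$$\{0,\ c+d,\ a+d,\ b+c,\ a+b+c+d\}\tag{3.1}$$
is a jump system. Only the pairs $\{0,a+b+c+d\}$ and $\{a+d,b+c\}$ can be at distance more than 2. If one of them, say $\{x,y\}$, is, then $y-x$ is a sum of four unit steps without cancellation. The members of the other pair are obtained from $x$ by taking two of these steps and the remaining two, respectively. So every first step can be completed.

**Proposition 3.1.** *In each of the following cases, the algorithm fails to find the optimum of some jump system with at most four vectors.*

1. *There are improving integral vectors $y,z,y+z$ of norm at most 2 whose directions are distinct and are listed in this sequence.*
2. *There are $a,b\in V$, $a\ne\pm b$, such that $a+b$ is improving and is listed before each improving member of $\{a,b\}$.*

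*Proof.* We start at $0$. In case 1, take $\{0,z,y+z\}$. The first move is to $z$. The only improving direction open there is that of $y$, which is finished.

In case 2, let $a$ be the first listed improving member of $\{a,b\}$, and take $\{0,a,b,2a+b\}$. The optimum $2a+b$ can be entered only in direction $a$ or $a+b$. The algorithm stays at $0$ until the stage for $a$, which ends at the vector $a$. Both directions are then finished. □

## § 4. Characterizing Persistent Orders

In this section we show that the examples above are the only obstructions to persistence. We then determine the valid slopes.

**Definition 4.1.** A set $P$ of improving directions is a *signed interval order* if the following hold for all $a,b,c,d\in V$, not necessarily distinct.

**(S1)** If $[a,b]\in P$ and $[-a,d]\in P$, then $[b,d]\in P$.

**(S2)** If $[a,b]\in P$ and $[c,d]\in P$, and no two of $a,b,c,d$ are opposite, then $[a,d]\in P$ or $[c,b]\in P$.

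Adding the relevant inequalities shows that a set represented by some $u$ satisfies both conditions. The converse is false: $\{e_1,e_2,e_1+e_2,e_1+e_3,e_2-e_3\}$ satisfies both and has no representation.

To explain the name, let $w(1)>\dots>w(n)>0$. Let $P$ consist of all nonnegative directions together with the $e_i-e_j$ for $(i,j)$ in a set $R$ of pairs with $i<j$. Then (S1) says that $R$ is transitive. The two conditions together say that $(i,j),(k,l)\in R$ implies $(i,l)\in R$ or $(k,j)\in R$. This is the definition of an interval order [5].

**Theorem 4.2.** *The following are equivalent for an order.*

1. *It is persistent.*
2. *It is persistent on all jump systems with at most five vectors, with $N=N_2$.*
3. *Every $P_t$ is a signed interval order.*

*Proof.* Clearly 1 implies 2.

*2 implies 3.* Suppose $P_t$ violates (S1). Call the vectors $a+b$ and $d-a$ by the names $y$ and $z$, where the direction of $y$ is listed first. Their sum $b+d$ is improving, and its direction is not in $P_t$. So case 1 of Proposition 3.1 applies.

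Suppose $P_t$ violates (S2). If $[a,b]=[c,d]$, then $d=a\neq b=c$. Thus $a+b\in P_t$ while $a,b\notin P_t$, and case 2 of Proposition 3.1 applies.

Otherwise we may assume that $[a,b]$ is listed before $[c,d]$. Run the algorithm on (3.1) from $0$. The vector $a+b+c+d$ is a multiple of a direction only if its four terms form two equal pairs. Since $[a,b]\ne[c,d]$, this forces $a=b$ and $c=d$, and the direction is then $[a,d]$. Hence $[c,d]$ is the only member of $P_t$ that is open at $0$. Its stage ends at $c+d$, where the earlier direction $[a,b]$ is open.

*3 implies 1.* We use induction on $t$. Let all of $P_{t-1}$ be closed at $x=x_{t-1}$. The direction $\delta_t$ is closed at $x_t$ by construction. Suppose a member of $P_{t-1}$ is open at $x_t$. Then $x+z\in\mathcal F$ for a vector of the form
$$z=p(a+b)+q(c+d),\qquad [a,b]\in P_{t-1},\quad [c,d]\in P_t,\quad p>0,\quad q\ge0,\tag{4.1}$$
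with $p,q$ real. Each choice of $a,b,c,d$ allows at most one value of $p+q$, so we can choose an expression (4.1) for $z$ with $p+q$ minimum. If $q=0$, take $c=a$ and $d=b$.

We claim that no two of $a,b,c,d$ are opposite. If two are, then $q>0$, and we may assume $c=-a$. By (S1), $[b,d]\in P_t$. In fact $[b,d]\in P_{t-1}$. This follows from (S1) if $[c,d]\in P_{t-1}$, and from $b\ne c$ if $[c,d]=\delta_t$. With $m=\min\{p,q\}$,
$$z=m(b+d)+(p-m)(a+b)+(q-m)(c+d).$$
One of the last two terms vanishes. So this is an expression (4.1) with a smaller sum of coefficients, which proves the claim.

Let $P'$ and $P''$ consist of the members of $P_{t-1}$ and $P_t$, respectively, with both ends in $\{a,b,c,d\}$. By (S2), the sets $P'(g)$, $g\in V$, form a chain under inclusion, and so do the sets $P''(g)$. Lemma 2.4 gives representations $u'$ and $u''$. If $P'=P''$, let $u=u'$. Otherwise let $u$ be the convex combination of $u'$ and $u''$ with $\varphi_u(\delta_t)=0$.

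In both cases $\varphi_u$ is positive on exactly the directions of $P'$, and is nonnegative on $P''$. The two terms of (4.1) lie in one orthant, so $\varphi_u(z)>0$. This contradicts Lemma 2.3. □

Now let $\ell$ assign an arbitrary positive length to each direction. The *$\ell$-slope order* sorts the improving directions by decreasing $w\delta/\ell(\delta)$. It is defined when these ratios are distinct, which holds for all $w$ outside finitely many hyperplanes.

**Corollary 4.3.** *The $\ell$-slope order is valid for every $w$ for which it is defined if and only if*
$$\ell(a+b)=\ell(a)+\ell(b)\quad\text{for all }a,b\in V,\ a\neq\pm b.$$
*In this case it is also persistent.*

*Proof.* Suppose the equations hold. We have $P_t=\{\delta:w\delta>\lambda\ell(\delta)\}$ for some $\lambda>0$ that is not one of the ratios. Then $u(a)=wa-\lambda\ell(a)$ represents $P_t$, and Theorem 4.2 applies.

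Suppose the equation fails for $a,b$. Choose $w$ with $wa$ and $wb$ very close to $\ell(a)$ and $\ell(b)$. The slopes of $a$ and $b$ are close to 1, while that of $a+b$ is not. So $a+b$ comes before both or after both, and Proposition 3.1 applies. □

**Remark:** A valid order need not be persistent. Let $n=4$ and $w(1)>\dots>w(4)>0$, and write $ij$ for $e_i-e_j$. List the nonnegative directions lexicographically ($e_1,e_1+e_2,\dots,e_4$), followed by $14,13,23,12,24,34$. This order is persistent by Theorem 4.2. Interchanging $13$ and $23$ violates (S2), but does not change the output. Indeed, let $x$ be the vector after the stage for $14$. The slice $\{y\in\mathcal F:y(4)=x(4)\}$ is a neighbor system in three coordinates, and its nonnegative directions are closed at $x$. By Theorem 4.2 for $n=3$, both $13,23,12$ and $23,13,12$ lead from $x$ to the optimum of the slice.

## § 5. Characterizing Geodesic Orders

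In this section we find the geodesic orders and show that they all give the same step lengths.

For improving directions, say that $[a,b]$ *dominates* $[c,d]$ if the ends can be named so that $wa\ge wc$ and $wb\ge wd$. This is a partial order (the poset of positive roots of type $C_n$). An order is *monotone* if it lists each direction before all other directions that it dominates. The slope of $[a,b]$ in [7] is $(wa+wb)/2$, so the slope order is monotone. The altered weights of [7] order $V$ in the same way as $w$, so the lexicographic order is monotone too.

**Theorem 5.1.** *An order is geodesic if and only if it is monotone. Furthermore, for a given finite $N$-neighbor system and starting vector, the step length of each direction is the same in all monotone orders.*

An *upper set* is a set of improving directions that contains every direction dominating one of its members. The upper sets are the initial segments of the monotone orders. If $P$ is an upper set and $wa<wb$, then $P(a)\subseteq P(b)$. By Lemma 2.4, $P$ has a representation $u$ that is *increasing*, meaning that $wa<wb$ implies $u(a)<u(b)$. In particular, monotone orders are persistent.

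The main step is to show that two consecutive stages commute when their directions are incomparable.

**Lemma 5.2.** *Let $\alpha,\beta\notin P$ be distinct, and suppose that $P$, $P\cup\{\alpha\}$, and $P\cup\{\beta\}$ are upper sets. Let all of $P$ be closed at $x$. Then the stages for $\alpha$ and $\beta$, run from $x$ in either sequence, give the same step lengths. If both lengths are positive, then $\alpha$ and $\beta$ are similarly signed.*

*Proof.* Let the two sequences end at
$$y=x+p\alpha+q\beta\qquad\text{and}\qquad y'=x+p'\alpha+q'\beta.$$
Each sequence, preceded by $P$, begins a monotone order. By persistence, all of $P\cup\{\alpha,\beta\}$ is closed at both $y$ and $y'$.

Take increasing representations of the four upper sets $P$, $P\cup\{\alpha\}$, $P\cup\{\beta\}$, $P\cup\{\alpha,\beta\}$. Some convex combination of the first two vanishes on $\alpha$, and it is negative on $\beta$. Some convex combination of the last two vanishes on $\alpha$, and it is positive on $\beta$. Combining these, we obtain an increasing $u$ whose sums $u(a)+u(b)$ are positive on $P$, zero on $\alpha$ and $\beta$, and negative on all other pairs.

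Lemma 2.3 and (2.1) now give
$$\varphi_u(y-x)=\varphi_u(y'-x)=0.$$
The equality case of (2.1) proves the last assertion of the lemma.

The directions $\alpha,\beta$ are incomparable. After interchanging their names if necessary, we can write
$$\alpha=[a,b],\qquad\beta=[c,d],\qquad wa>wc\ge wd>wb>-wa.$$
In particular, $a\alpha=1$ and $a\beta=0$.

Suppose $p\neq p'$; by symmetry, let $p<p'$. Apply the definition of a neighbor system to $y$, $y'$, and the coordinate of $a$. We get $s\in N(\mathcal F,y)$ between $y$ and $y'$, in a direction $[a,g]$, where
$$0<g(y'-y)=(p'-p)\,g\alpha+(q'-q)\,g\beta.\tag{5.1}$$
If $wg\ge wb$, then $[a,g]$ dominates $\alpha$ and is closed at $y$. Hence $wg<wb$, so $g\notin\{a,b,c,d\}$. It follows that $g\alpha\le0$ and $g\beta\le0$, and then $g\beta<0$ by (5.1). Thus $h=-g$ is $c$ or $d$, and $s=y+r(a-h)$ for some $r>0$.

Since $h\alpha\ge0$ and $h\beta>0$, and $s$ is between $y$ and $y'$, we have $h(s-x)\ge h(y'-x)\ge0$. Also $a(y-x)=p\ge0$. Therefore
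$$\varphi_u(s-x)=\varphi_u(y-x)+r\,(u(a)-u(h))>0,$$
contrary to Lemma 2.3. So $p=p'$.

If now $q<q'$, then $y'-y$ is a positive multiple of $\beta$. This contradicts Lemma 2.3, applied at $y$ with a representation of $P\cup\{\alpha,\beta\}$. The case $q>q'$ is symmetric. □

*Proof of Theorem 5.1.* Suppose an order is not monotone. Dominance is generated by changing one end at a time, so there are $a,b,c$ with $wb>wc$ such that $[a,c]$ is listed before $[a,b]$. Start at $0$ in the jump system $\{0,a+b,a+c\}$. The optimum $a+b$ is at distance 2, but the first move travels a distance of 2 to $a+c$. So the order is not geodesic.

Any two linear extensions of a finite poset are connected by interchanges of adjacent incomparable elements. By Lemma 5.2, all monotone orders therefore give the same step lengths $q(\delta)$ on a given input. They are also valid. It remains to show that no two directions with positive step lengths have opposite signs in a component.

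Reflect and renumber the coordinates so that $w(1)>\dots>w(n)>0$. Suppose $q(\alpha),q(\beta)>0$, where $\alpha(j)=1$ and $\beta(j)=-1$. Then $\beta=e_k-e_j$ with $k<j$, and $\alpha=[e_j,g]$ with $wg>-w(j)$. We are free to choose the monotone order, and we distinguish two cases.

*Case 1: $wg\le w(j)$.* Then $\alpha$ and $\beta$ are incomparable. Let $P$ consist of the other directions that dominate $\alpha$ or $\beta$, and use a monotone order beginning with $P,\alpha,\beta$. The last assertion of Lemma 5.2 gives a contradiction.

*Case 2: $g=e_i$ with $i<j$.* Put
$$A=\{[e_l,e_m]:l,m<j\},\qquad B=\{e_l\pm e_m:l<j\le m\}.$$
Both $A$ and $A\cup B$ are upper sets, and $\alpha,\beta\in B$. Use a monotone order that lists $A$ first and $B$ next. The function
$$\varphi(z)=\sum_{l<j}z(l)-\sum_{m\ge j}|z(m)|$$
has the form $\varphi_u$, and the directions on which it is positive are exactly those of $A$. Apply Lemma 2.3 at the vector reached after the stages for $A$. It shows that $z=\sum_{\delta\in B}q(\delta)\delta$ has $\varphi(z)\le0$.

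On the other hand, $\sum_{l<j}z(l)=\sum_{\delta\in B}q(\delta)$. The sum $\sum_{m\ge j}|z(m)|$ is strictly smaller than this, because of the cancellation in component $j$. So $\varphi(z)>0$, a contradiction. □

List $V$ as $v_1,\dots,v_{2n}$ by decreasing weight. The improving directions are the $[v_i,v_j]$ with $i\le j\le 2n-i$. These pairs $(i,j)$ are the cells of the shifted diagram with rows of lengths $2n-1,2n-3,\dots,1$.

**Corollary 5.3.** *The number of geodesic orders is*
$$(n^2)!\prod_{k=0}^{n-1}\frac{k!}{(n+k)!}.$$

*Proof.* The monotone orders are the standard tableaux of this shifted shape. By Thrall's formula [14], their number is
$$\frac{(n^2)!}{\prod_{i=1}^n(2i-1)!}\prod_{1\le i<j\le n}\frac{j-i}{i+j-1}.$$
Now use $\prod_{i<j}(j-i)=\prod_{k<n}k!$ and $\prod_{j=i+1}^n(i+j-1)=(n+i-1)!/(2i-1)!$. □

The first values are $1,2,42,24024$. The same formula counts the standard Young tableaux of $n\times n$ shape.

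Theorem 5.1 also justifies the following variation.

**Simultaneous Greedy Algorithm:**

**Step 0:** Set $x\leftarrow x_0$.

**Step 1:** For $r=1,\dots,2n-1$, let $L_r=\{[v_i,v_j]:i+j=r+1\}$. For each $\delta\in L_r$ independently, find the step length $q(\delta)$ of a stage for $\delta$ started at $x$. Then set $x\leftarrow x+\sum_{\delta\in L_r}q(\delta)\delta$.

**Step 2:** Output $x$.

**Corollary 5.4.** *On every finite $N$-neighbor system, this algorithm stays in $\mathcal F$ and reaches the optimum along an $\ell_1$-shortest path. It uses $2n-1$ rounds of at most $n$ searches each.*

*Proof.* Listing $L_1,L_2,\dots$ gives a monotone order, however each $L_r$ is arranged. By induction, round $r$ starts at the vector that such an order reaches after $L_{r-1}$. Any $\delta\in L_r$ could be listed next, so the computed $q(\delta)$ is its common step length from Theorem 5.1. Hence the round ends at the vector reached after $L_r$. □

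## § 6. Complexity of Repeating an Order

Any order reaches the optimum if we pass through it often enough. In this section we show that the cost depends sharply on whether the system has holes. As in [7], $size(\mathcal F)$ is the largest range of a component over $\mathcal F$. The case $p=\infty$ below is the order by $w\delta$ that was rejected in [7].

**Proposition 6.1.** *Let $1<p\le\infty$. There is $w\in\mathbf R^4$ with the following property. For every $m\ge1$, the order by decreasing $w\delta/\|\delta\|_p$ needs at least $m$ passes from some vector of a jump system of size $4m$. This holds for both $N_2$ and $N^a$.*

*Proof.* Take $w=(1+7\varepsilon,1+3\varepsilon,1+\varepsilon,1)$ with $\varepsilon>0$ small. Since $2^{1/p}<2$, the order is
$$e_1+e_2,\ e_1+e_3,\ e_1+e_4,\ e_2+e_3,\ e_2+e_4,\ e_3+e_4,\ e_1,\ e_2,\ e_3,\ e_4,\ e_1-e_4,$$
followed by the other five differences. Call $x(2)+x(3)+x(4)-x(1)$ the *level* of $x$. Let $\mathcal G$ consist of all integral vectors of level $-1$, $1$, or $2$, together with the integer multiples of $v=(4,4,1,-1)$, which have level 0.

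Every unit step changes the level by 1. So a step from $x\in\mathcal G$ toward $y\in\mathcal G$ that leaves $\mathcal G$ ends at level $0$, $-2$, or $3$. In the first case, any second step toward $y$ returns to $\mathcal G$. In the other cases some second step does, since the level of $y$ is between $-1$ and $2$. Hence the set $\mathcal F$ of vectors of $\mathcal G$ between $0$ and $mv$ is a jump system, of size $4m$.

Consider a pass from $kv$, where $0\le k<m$. The first three directions preserve level 0. They are closed because $v$ is not a multiple of a direction. The pass then adds, in turn,
$$e_2+e_3,\qquad 3e_1,\qquad 3e_2,\qquad e_1-e_4,$$
reaching levels $2,-1,2,0$. Each remaining direction, at its stage, would either leave the range of levels or preserve level 0, and so is closed. The pass ends at $(k+1)v$. Starting from $0$, each of the first $m$ passes therefore improves the solution. □

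We turn to systems without holes. For $g,h\in\{0,\pm1\}^n$, let $g\sqcup h$ be the componentwise sign of $g+h$, and let $g\sqcap h=g+h-(g\sqcup h)$. Thus $g\sqcap h$ keeps the components on which $g$ and $h$ agree and is zero elsewhere. An *integral bisubmodular polyhedron* is a set
$$\mathcal F=\{x\in\mathbf Z^n:gx\le f(g)\text{ for all }g\},$$
where $f$ is integer valued, $f(0)=0$, and $f(g)+f(h)\ge f(g\sqcap h)+f(g\sqcup h)$. It is an $N$-neighbor system when $N(\mathcal F,x)$ consists of the vectors $x+\delta$ in $\mathcal F$ [7, Proposition 3.5]. We use this $N$.

**Proposition 6.2.** *On integral bisubmodular polyhedra, every order reaches the optimum within $O(n^3\log(2+n\cdot size(\mathcal F)))$ passes. For $n=3$, some order needs $\Omega(\log size(\mathcal F))$ passes in the worst case.*

*Proof.* Assume $w(1)>\dots>w(n)>0$. Replacing $w$ by $(n,n-1,\dots,1)$ changes neither the improving directions nor the optimum $x^*$, so we do this. Consider a pass that gains $\Delta\ge1$ and ends at $x$. Let $\sigma(g)=f(g)-gx\ge0$. Both $\sigma(g\sqcap h)$ and $\sigma(g\sqcup h)$ are at most $\sigma(g)+\sigma(h)$.

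When the stage for $\delta$ ends, some constraint $g_\delta$ with $g_\delta\delta>0$ has slack at most 1. Each move has norm at most 2 and gains at least 1. Hence $\sigma(g_\delta)\le1+2\Delta\le3\Delta$.

Fix $i$ and put $g=g_{e_i}$, so that $g(i)=1$. Call $j\ne i$ *bad* if $g(j)=-1$, or if $g(j)=1$ and $j>i$. For bad $j$, the direction $\delta=e_i-g(j)e_j$ is improving. The vector $h=g_\delta$ has either $h(i)=1$ and $h(j)\ne g(j)$, or $h(i)=0$ and $h(j)=-g(j)$. Accordingly, $g\sqcap h$ or $g\sqcup h$ has a 1 at $i$, a 0 at $j$, and slack at most $6\Delta$.

Combine these vectors and $g$ by $\sqcap$. The result $g_i$ satisfies $e_i\le g_i\le e_1+\dots+e_i$ and $\sigma(g_i)\le6n\Delta$. Thus $e_1+\dots+e_k=g_1\sqcup\dots\sqcup g_k$ has slack at most $6n^2\Delta$. Summing over $k$ gives $w(x^*-x)\le6n^3\Delta$. So each pass multiplies the gap to the optimum by at most $1-1/(6n^3+1)$. The gap is an integer, initially at most $n^2size(\mathcal F)$, and the upper bound follows.

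For the lower bound, let $r_0,r_1,\dots$ be the Fibonacci numbers and put $M=r_{m+2}$. Let $\mathcal F$ consist of the vectors $-y$, where $y\in\{0,\dots,M\}^3$ satisfies the three triangle inequalities. These are the integral vectors in $-M$ times the convex hull of the delta-matroid $\{000,110,101,011,111\}$. So $\mathcal F$ is an integral bisubmodular polyhedron [2], of size $M$. Use the order
$$e_2+e_3,\ e_1;\qquad e_1+e_3,\ e_1-e_2,\ e_2;\qquad e_1+e_2,\ e_1-e_3,\ e_2-e_3,\ e_3.$$
If $\{i,j,k\}=\{1,2,3\}$ and $y(j)=y(i)+y(k)$, then $e_i+e_k$, $e_i-e_j$, and $e_k-e_j$ are closed at $-y$. The stage for $e_j$ replaces $y(j)$ by $|y(i)-y(k)|$. Hence, for $3\le t\le m$, one pass takes $y=(r_{t+2},r_{t+1},r_t)$ to $(r_{t-1},r_{t-2},r_{t-3})$. At least $\lfloor m/3\rfloor$ passes are needed. □

**Remark:** The last example uses the same recurrence as the classical nonterminating flow example of Ford and Fulkerson [6].

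## § 7. Further Generalizations

In this section we pass to the setting of [7, Section 8], where validity and persistence turn out to coincide.

Let $\mathcal D$ be a finite set of primitive integral vectors, and define neighbors, neighbor functions, and open directions with $\mathcal D$ in place of the usual directions. An *$N_{\mathcal D}$-neighbor system* is a set satisfying the conclusion of Theorem 2.1. Let $\prec$ be a linear order on all improving primitive vectors; other improving integral vectors are compared through the primitive vectors on their rays. The algorithm runs through the improving members of $\mathcal D$ in the order $\prec$. Call $\prec$ *universally valid* if the output is optimal for every $\mathcal D$, every finite $N_{\mathcal D}$-neighbor system, and every starting vector.

**Theorem 7.1.** *The order $\prec$ is universally valid if and only if the following hold for all linearly independent $y,z\in\mathbf Z^n$.*

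**(G1)** *If $y$ and $z$ are improving, then $y+z$ precedes at least one of them.*

**(G2)** *If $y$ and $z$ are similarly signed and $y+z$ is improving, then at least one of $y,z$ is improving and precedes $y+z$.*

*In this case no finished direction is open at the end of any stage.*

*Proof.* If (G1) fails, say $y\prec z\prec y+z$, take $\mathcal F=\{0,z,y+z\}$ with any two vectors neighbors. From $0$ the algorithm stops at $z$, which is not optimal.

If (G2) fails, let $y$ be the first improving member of $\{y,z\}$, so that $y+z\prec y$. Take $\mathcal F=\{0,y,z,2y+z\}$. Let $\mathcal D$ consist of the primitive vectors along $\pm y,\pm z,\pm(y+z),\pm(y-z)$, and select all neighbors. Any two vectors are neighbors except $0$ and $2y+z$. Both $y$ and $z$ are between these two, and
$$2y+z=2\cdot y+z,\qquad -(2y+z)=-(y+z)+\tfrac12(-2y).$$
So $\mathcal F$ is an $N_{\mathcal D}$-neighbor system. Its optimum $2y+z$ can be entered only along $y$ or $y+z$. Starting from $0$, the stage for $y$ ends at the vector $y$, and both directions are then finished.

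Conversely, assume (G1) and (G2). Suppose the stage for $\delta$ starts at $x$ with all earlier members of $\mathcal D$ closed. Call a vector *early* if it is improving and precedes $\delta$.

For $s\in\mathcal F$, the vector $s-x$ is a nonnegative combination of directions that are open at $x$ and lie in one orthant. The coefficients can be chosen rational, since the data are integral. None of these directions is early. Clearing denominators and applying (G2) repeatedly, we find that $s-x$ is not early.

Let the stage end at $x'=x+q\delta$. If $s-x'$ were early for some $s\in\mathcal F$, then $s-x=(s-x')+q\delta$ would be early by (G1). So all earlier directions are closed at $x'$, as is $\delta$. By induction, all improving members of $\mathcal D$ are closed at the output, which is therefore optimal. □
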